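\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Rin}{\mathcal{R}^{in}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{The Price of a Message-Oblivious Helper in Integrated Sensing and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study integrated sensing and communication over a finite-alphabet memoryless channel in which a rate-limited helper describes the state to the sender without knowing the message. The decoder knows the state, and the feedback is not rate-limited. Chen, Boche, Oechtering and Skoglund left open whether their single-letter inner bound on the capacity-compression-distortion region is tight. We prove that it is tight, for every distortion measure, whenever the output and the state determine the input. For a state-independent communication link of positive capacity, this condition is also necessary for tightness under all echo channels and all input-dependent distortion measures. For a fading channel with erasures over a finite field of square order, we determine the whole region to within 12 bits of helper rate. There, algebraic-geometry codes beat the inner bound by an unbounded factor, even at capacity. Finally, no algorithm approximates the region for all models, even if the channel is deterministic, the feedback is perfect and the distortion does not depend on the input.
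\end{abstract}

\section{Introduction}
In integrated sensing and communication (ISAC), one codeword carries a message and probes the channel state. When the sender estimates the state from the echo alone, the tradeoff between rate and distortion has a single-letter form \cite{kobayashi,ahmadipour}.

Chen, Boche, Oechtering and Skoglund \cite{chen} added rate-limited helpers to this model. In their simplest case the decoder knows the state, the feedback is perfect, and one helper describes the state sequence to the sender. Their inner bound combines coding with partial state information \cite{rosenzweig} and Wyner--Ziv coding \cite{wynerziv}. Their outer bound has the same expression, but lets the helper's description depend on the channel input. They close this gap only for a helper that is told the message. They also ask whether multi-letter coding helps, and suggest that any gain is small \cite[Remark 1]{chen}.

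The difficulty is specific to ISAC. The codeword decides what the echo reveals, and therefore what the helper ought to say. The helper knows the codebook but not the codeword. At zero message rate this uncertainty disappears, and the problem becomes source coding with a side information vending machine \cite{permuter}. Information embedding on actions \cite{ahmadi} also avoids it, since the embedded information is known to the source encoder.

This paper gives a class of channels on which the inner bound is exact, measures how far it can fail outside that class, and shows that no computable formula replaces it in general.
\begin{itemize}
\item The inner bound is the capacity region under a less-noisy condition, which holds in particular when the output and the state determine the input (Theorem \ref{th:tight}).
\item Fix a state-independent link, and let the state, the echo channel and the possibly input-dependent distortion vary. The inner bound is always tight if and only if the link is noiseless or has zero capacity (Theorem \ref{th:dich}).
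\item For a fading channel with erasures over a field of square order, we find the region to within a constant (Theorem \ref{th:fading}). A variant with perfect feedback and input-independent distortion needs at most 12 bits of help at capacity, while the inner bound asks for arbitrarily many (Corollary \ref{cor:gap}).
\item Over the class of all perfect-feedback models of \cite{chen}, with unbounded alphabet sizes, the region is not computable (Theorem \ref{th:uncomp}).
\end{itemize}

Gains from algebraic structure go back to K\"orner and Marton \cite{korner}, who used closure under addition. Our scheme uses codes whose componentwise products span a small space. Such codes are standard in secure computation \cite{chencramer,randriam}. The matching converse uses the random ordering behind the area theorem \cite{ashikhmin}.

Several memoryless capacities have recently been shown to be uncomputable; see \cite{xiao,wydaeghe} and the results on relay and interference channels surveyed in \cite{wydaeghe}. The closest to our proof is Xiao's work on quantum capacity \cite{xiao}. It also starts from the undecidability theorem of \cite{bclv,bcv}, lets permutations act on positions in a block, and stores in each input letter one label for each prefix of a word. What is new here is the mechanism that forces the permutations. It is classical, and comes from the helper's ignorance of the message.

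Section \ref{sec:model} states the results and Section \ref{sec:ex} applies them. Sections \ref{sec:ach} and \ref{sec:conv} contain the achievability and converse proofs. Section \ref{sec:uncomp} proves uncomputability.

\section{Models and Results}\label{sec:model}
Alphabets are finite and logarithms are to base two. We write $[1:n]=\{1,\dots,n\}$ and $[a]^+=\max\{a,0\}$. The binary entropy is $H_b$, the Hamming distance is $d_H$, the indicator is $\mathbb{I}\{\cdot\}$, and $\star$ is the componentwise product.

\subsection{Models}
A \emph{model} consists of an i.i.d.\ state with law $P_S$, a memoryless channel $P_{YZ|XS}$ and a distortion function $d(x,s,\hat s)\ge0$. The receiver observes $(Y^n,S^n)$. The sender observes the echo $Z^n$.

\begin{definition}
An $(n,R,R_f)$ code consists of a helper index $J=f_1(S^n)\in[1:2^{nR_f}]$, an encoder $X^n=f(M,J)$, a decoder $\hat M=g(Y^n,S^n)$ and an estimator $\hat S^n=h(M,J,Z^n)$. The message $M$ is uniform on $[1:2^{nR}]$ and independent of $S^n$. The \emph{capacity-compression-distortion region} $\C$ is the closure of the set of nonnegative triples $(R,R_f,D)$ for which there are codes with $\Pr\{\hat M\ne M\}\to0$ and $\frac1n\sum_i\E[d(X_i,S_i,\hat S_i)]\le D$.
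\end{definition}

Two classes of models will be used. A \emph{perfect-feedback (PF) model} has $Z=Y$ and a distortion that does not depend on $x$. This is the setting of \cite[Corollary 1]{chen}. A \emph{split model} has $P_{YZ|XS}=P_{Y|X}P_{Z|XS}$. We then call $P_{Y|X}$ the \emph{link} and $(P_S,P_{Z|XS},d)$ the \emph{sensing task}. A link is \emph{noiseless} if distinct inputs have disjoint sets of possible outputs.

Let $\Rin$ be the set of nonnegative triples with
\begin{equation}\label{eq:inner}
R\le I(X;Y|U,S),\qquad R_f\ge I(U;S)+I(V;S|U,X,Z),\qquad D\ge\E[d(X,S,h(U,V,X,Z))]
\end{equation}
for some function $h$ and some law $P_SP_{UV|S}P_{X|U}P_{YZ|XS}$. For PF models this is the inner bound of \cite{chen}, with $V_{11}=U$ and $V_{12}=(U,V)$. It is convex. It is also closed, since the support lemma \cite{elgamal} bounds the alphabets of $U$ and $V$. We will use the identity
\begin{equation}\label{eq:ident}
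I(U;S)+I(V;S|U,X,Z)=H(S)-I(S;Z|U,X)-H(S|U,V,X,Z).
\end{equation}

A \emph{scheme} of length $n$ consists of a finite random variable $J$, an input satisfying the Markov chain $X^n-J-S^n$, and an estimator $\hat S^n=h(J,X^n,Z^n)$. It \emph{attains} $(R,R_f,D)$ if
\[
nR\le I(X^n;Y^n|J,S^n),\qquad nR_f\ge I(J;S^n),\qquad nD\ge\sum_i\E[d(X_i,S_i,\hat S_i)].
\]
The next lemma is standard. Its proof is recalled in Section \ref{sec:ach}.

\begin{lemma}\label{lem:multi}
We have $\Rin\subseteq\C$. The region $\C$ is convex, and is the closure of the set of nonnegative triples attained by schemes.
\end{lemma}

\subsection{Main Results}
Call a function $E$ of $(X,Z)$ a \emph{sensing mode} if $P_{EZ|XS}=P_{E|X}P_{Z|ES}$. Thus $E$ specifies which measurement of the state was made. The input $E=X$ is always a sensing mode. Recall that $P_{Y|X}$ is \emph{less noisy} than $P_{E|X}$ if $I(A;Y)\ge I(A;E)$ for every $P_{AX}$.

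\begin{theorem}\label{th:tight}
Suppose that there is a sensing mode $E$ such that $P_{Y|X,S=s}$ is less noisy than $P_{E|X}$ for every $s$. Then $\C=\Rin$ for every $P_S$ and $d$. In particular, this holds if $X$ is determined by $(Y,S)$.
\end{theorem}

\emph{Discussion of auxiliary random variables:} The converse in \cite{chen} places all other inputs and outputs in $V$, which breaks the Markov chain $X-U-(V,S)$. We give the estimator the future states instead. Future inputs and echoes then become useless and can be left out. The past sensing modes go into $U$, and the less-noisy condition shows that this does not reduce the bound on $R$ below the rate of the code.

The next theorem shows that the last condition of Theorem \ref{th:tight} is sharp for links of positive capacity.

\begin{theorem}\label{th:dich}
Fix a link $P_{Y|X}$. Then $\C=\Rin$ for every split model with this link, including those whose distortion depends on the input, if and only if the link is noiseless or has zero capacity.
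\end{theorem}

The failure comes from the following \emph{fading task}. Let $q$ be the square of a prime power, $\mathcal{X}\subseteq\F_q$ and $0<\delta<1$. The state $S=(F,T)$ is uniform on $\F_q^2$. Put
\[
W=FX+T,\qquad Z=\begin{cases}W&\text{with probability }1-\delta,\\ \mathsf{e}&\text{with probability }\delta,\end{cases}\qquad d=\mathbb{I}\{\hat S\ne W\},
\]
where the erasure is independent of $(X,S)$. Define
\[
\Delta_q=\frac{4\log q}{\sqrt q-1}+\log\frac q{q-1}.
\]
This quantity is less than $9$ and tends to zero as $q\to\infty$.

\begin{proposition}\label{prop:ag}
For the fading task with any link and any $P_X$,
\[
\big(I(X;Y),\ (1+2\delta)\log q-H(X|Y)+\Delta_q,\ 0\big)\in\C.
\]
\end{proposition}

\emph{Sketch of the achievability:} A noisy link can tolerate about $nH(X|Y)$ bits of linear constraints on the codeword at no loss of rate. We choose these constraints so that a parity check of $F^n\star X^n$ depends on only part of $F^n$, and on the same part for every codeword. The helper omits the rest.

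For an erasure link, this scheme and time sharing are optimal up to a constant.

\begin{theorem}\label{th:fading}
Consider the fading task with $\mathcal{X}=\F_q$ and a link that delivers $X$ with probability $\rho\in(0,1]$ and erases it otherwise. For $r,\theta\in[0,1]$, let $R=r\rho\log q$, $D=(1-\theta)\delta$ and
\[
\Phi(\kappa)=\big(\delta\theta+\kappa[r+\theta-1]^+\big)\log q .
\]
Let $R_f^*$ and $R_f^{in}$ be the least helper rates at $(R,D)$ in $\C$ and in $\Rin$. Then, with $\kappa=\min\{1,\rho+\delta\}$,
\[
\Phi(\kappa)-3\le R_f^*\le\Phi(\kappa)+\Delta_q,\qquad \Phi(1)-3\le R_f^{in}\le\Phi(1).
\]
\end{theorem}

This covers the whole region, since $R\le\rho\log q$ always holds and $D\ge\delta$ needs no help. A helper that is told $X^n$ could use the rate $\Phi(0)$, by sending parity checks of $\theta n$ symbols of $W^n$. So $\kappa$ measures the price of not knowing the message. It drops below its single-letter value exactly when $\rho<1-\delta$.

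\begin{theorem}\label{th:uncomp}
Consider PF models with a uniform state, a deterministic channel and a rational distortion function, where the alphabets are part of the input. No algorithm, given such a model and a rational triple, halts exactly when the triple is outside $\C$. No algorithm computes the distance from the triple to $\C$ to within one for all such inputs.
\end{theorem}

\begin{remark}
Theorem \ref{th:uncomp} excludes any general single-letter or finite-letter formula of the type \eqref{eq:inner} with computable cardinality bounds, since a grid search would approximate it. It also excludes any uniformly computable sequence of outer bounds that converges to $\C$. It does not exclude descriptions with unbounded auxiliaries, such as those of \cite{li}. It does not exhibit a single model whose region is noncomputable.
\end{remark}

\section{Examples and Applications}\label{sec:ex}
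\subsection{Channels Covered by Theorem \ref{th:tight}}
Theorem \ref{th:tight} gives the region of every PF model $Y=\varphi(X,S)$ in which each $\varphi(\cdot,s)$ is injective. Examples are $Y=X+S$, and $Y=FX+T$ with $F\ne0$, under any state law and any distortion.

It still applies if this output is erased independently of $(X,S)$. In that case take $E=\mathsf{e}$ when the echo is erased and $E=X$ otherwise. The same choice shows that $\C=\Rin$ in Theorem \ref{th:fading} whenever $\rho\ge1-\delta$.

\subsection{Noisy Links: Proof of Theorem \ref{th:dich}}
Noiseless links are covered by Theorem \ref{th:tight}. If the capacity is zero, then $R=0$. Replacing the link by a noiseless one can only enlarge $\C$, and leaves the slice $R=0$ of $\Rin$ unchanged. Hence again $\C=\Rin$.

For any other link, there is a set $\mathcal{X}_0\subseteq\mathcal{X}$ on which the link has capacity $C_0>0$, attained by some $P_X$ with $H(X|Y)>0$. Indeed, if two inputs have different output laws with overlapping supports, take these two. Otherwise there are two inputs with the same law and a third with disjoint support. Give them probabilities $\frac14,\frac14,\frac12$.

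Embed $\mathcal{X}$ in $\F_q$ and use the fading task, with $d=1$ whenever $x\notin\mathcal{X}_0$. Suppose that $(C_0,R_f,0)\in\Rin$. Then $X\in\mathcal{X}_0$ and every $P_{X|U=u}$ attains $C_0$, so its support has at least two points. Zero distortion requires $h(u,V,x,\mathsf{e})=Fx+T$ at each of these points. Hence $(U,V)$ determines $S$, and \eqref{eq:ident} gives $R_f\ge(1+\delta)\log q$.

Now choose $q$ and then $\delta$ so that $\Delta_q+\delta\log q<H(X|Y)$. Proposition \ref{prop:ag} gives a smaller helper rate, and its scheme uses only inputs in the support of $P_X$. \hfill$\square$

\subsection{Passing to Perfect Feedback}
Two lemmas turn our split models into PF models. The first merges the two outputs.

\begin{lemma}\label{lem:pad}
Take a split model in which $d$ does not depend on $x$ and $H(Z|X=x,S=s)$ is a constant $h_0$. Identify $\mathcal{Z}$ with a cyclic group and put $c=\log|\mathcal{Z}|-h_0$. Form the PF model with input $(X,X')\in\mathcal{X}\times\mathcal{Z}$ and output $(Y,Z+X')$. For $R\ge0$, its region contains $(R+c,R_f,D)$ if and only if $\C$ contains $(R,R_f,D)$. The same holds for the two inner bounds.
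\end{lemma}
\begin{proof}
The second output component adds at most $nc$ to $I(X^n;Y^n|J,S^n)$. Equality holds when $X'^n$ is uniform and independent of everything else. The sender recovers $Z^n$, and $(X'^n,Y^n)-(J,X^n,Z^n)-S^n$, so the best distortion is unchanged. Apply Lemma \ref{lem:multi}. For \eqref{eq:inner}, argue in the same way with the chain $(X',Y)-(U,X)-(V,S,Z)$.
\end{proof}

\begin{corollary}\label{cor:gap}
For every square prime power $q$ there is a PF model in which, at capacity and zero distortion, a helper rate of $12$ bits suffices, while $\Rin$ requires at least $\log q-1$ bits.
\end{corollary}
\begin{proof}
Take the model of Theorem \ref{th:fading} with $\rho=\delta=1/\log q$, but ask the sender for a line that contains the state. That is, $\hat s=(a,w)$ and $d=\mathbb{I}\{Fa+T\ne w\}$. The sender can output $X_i$ together with its estimate of $W_i$. Proposition \ref{prop:ag} then achieves capacity and $D=0$ with $R_f=(\rho+2\delta)\log q+\Delta_q<12$.

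In \eqref{eq:inner}, capacity forces $X$ to be uniform and independent of $(U,V,S)$. At $D=0$, the line $(a,w)=h(U,V,0,\mathsf{e})$ contains $S$. An unerased echo with $X\ne a$ then determines $S$, so $H(S|U,V,X,Z)\le(\delta+1/q)\log q$. By \eqref{eq:ident}, $R_f\ge(1-1/q)\log q\ge\log q-1$. Apply Lemma \ref{lem:pad}.
\end{proof}

The second lemma removes the dependence of $d$ on $x$, up to a small error. Append to the state independent uniform $b$-bit strings $\Pi=(\Pi_x)_{x\in\mathcal{X}}$, and append $\Pi_X$ to the echo. A reconstruction is now a triple $(\hat x,\hat\pi,\hat s)$. Its distortion is $d(\hat x,s,\hat s)$ if $\hat\pi=\pi_{\hat x}$, and $d_{\max}=\max d$ otherwise.

\begin{lemma}\label{lem:pass}
Let $\C'$ be the region of the model obtained in this way from a split model. Then $\C\subseteq\C'$. Conversely, $(R,R_f,D)\in\C'$ implies $(R,R_f,D+d_{\max}(R_f+1)/b)\in\C$.
\end{lemma}
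\begin{proof}
For the inclusion, output $\hat X=X$ and $\hat\Pi=\Pi_X$.

Conversely, a scheme for the new model becomes a scheme for the old one when $J$ is replaced by $(J,\Pi^n)$. Both rate conditions are preserved. The distortion grows by at most $d_{\max}\epsilon$, where $\epsilon$ is the average probability of the events $\{\hat X_i\ne X_i,\ \hat\Pi_i=\Pi_{i,\hat X_i}\}$. With $Z^n$ denoting the old echo,
\[
n|\mathcal{X}|b-nR_f\le H(\Pi^n|J,S^n)=H(\Pi^n|J,S^n,X^n,Z^n)\le n(|\mathcal{X}|b+1-\epsilon b).
\]
For the last step, first describe the strings $\Pi_{i,X_i}$, which fixes the estimator's output. Then describe which of the $n$ events occur, and then the strings that are still unknown. Thus $\epsilon\le(R_f+1)/b$.
\end{proof}

\section{Achievability Proofs}\label{sec:ach}
\subsection{Proof of Lemma \ref{lem:multi}}
The coding scheme of \cite{chen} applies to general $Z$ and $d$. The helper covers $S^n$ by $U^n$ at rate $I(U;S)$, and then by a superposed $V^n$ at rate $I(V;S|U)$. It sends the index of $U^n$ and a bin index of $V^n$.

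The codewords $X^n(m,U^n)$ are drawn from $P_{X|U}$, independently of the codebook for $V$. By the conditional typicality lemma, all sequences are jointly typical with high probability. The receiver computes $U^n$ from $S^n$ and decodes at any rate below $I(X;Y|U,S)$. By the packing lemma \cite{elgamal}, the sender recovers $V^n$ if the bin rate exceeds $I(V;S|U)-I(V;X,Z|U)=I(V;S|U,X,Z)$. Hence $\Rin\subseteq\C$.

Applied to the $n$-fold model with $U=V=J$, this shows that every attained triple lies in $\C$. Conversely, a reliable code satisfies $nR\le I(X^n;Y^n|J,S^n)+o(n)$ by Fano's inequality. Its estimator may ignore $M$, because $M-(J,X^n,Z^n)-S^n$. Convexity follows by time sharing. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:ag}}
If $H(X|Y)\le\delta\log q+\Delta_q$, take $U$ constant and $V=S$ in \eqref{eq:inner}. This needs only $R_f=(1+\delta)\log q$. Assume from now on the opposite inequality.

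Since $q$ is a square, there are function fields over $\F_q$ with $n+1$ rational places and genus $g$, where $n\to\infty$ and $g/n\to1/(\sqrt q-1)$ \cite{garcia}. Their one-point codes $\cL_a\subseteq\F_q^n$, $0\le a<n$, have the following properties \cite[Ch.~2]{stichtenoth}:
\begin{itemize}
\item $\cL_a\star\cL_b\subseteq\cL_{a+b}$;
\item $\dim\cL_a\ge a+1-g$, with equality if $a>2g-2$;
\item $\cL_a$ has minimum distance at least $n-a$, and $\cL_a^\perp$ has minimum distance at least $a-2g+2$.
\end{itemize}
For a small $\epsilon>0$, set
\[
k=\Big\lfloor\frac n{\log q}\Big(H(X|Y)-\log\frac q{q-1}-2\epsilon\Big)\Big\rfloor,\qquad a=\lceil n(\delta+\epsilon)\rceil+2g.
\]
Our assumption gives $a<k<n$ for large $n$.

\emph{Coding scheme:} Draw $X^n\sim P_X^n$ and a uniform $\lambda\in(\F_q\setminus\{0\})^n$, independently of each other and of $S^n$. Let $\Sigma$ be the coset of $(\lambda\star\cL_k)^\perp$ that contains $X^n$. Let $x_0$ be a representative of it that depends only on $(\lambda,\Sigma)$. Put $J=(\lambda,\Sigma,J_1,J_2)$, where
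\[
J_1=F^n\bmod\lambda\star\cL_{k-a},\qquad J_2=(F^n\star x_0+T^n)\bmod\cL_a^\perp.
\]
Then $X^n-J-S^n$. Since $(\lambda,\Sigma)$ is independent of $S^n$,
\[
I(J;S^n)\le(n-\dim\cL_{k-a}+\dim\cL_a)\log q\le(n-k+2a)\log q.
\]
After division by $n$, this tends to the claimed helper rate as $n\to\infty$ and then $\epsilon\to0$.

\emph{State estimation:} For $c\in\cL_a$ we have
\[
\langle c,W^n\rangle=\langle c,F^n\star x_0+T^n\rangle+\langle c\star F^n,X^n-x_0\rangle.
\]
The first term is determined by $J_2$. Adding an element of $\lambda\star\cL_{k-a}$ to $F^n$ changes $c\star F^n$ by an element of $\lambda\star\cL_k$, which is orthogonal to $X^n-x_0$. So the sender can compute the second term from $J$ and $X^n$.

The sender therefore knows $W^n$ modulo $\cL_a^\perp$. This code has distance greater than $n(\delta+\epsilon)$, so all erasures are corrected with probability tending to one.

\emph{Communication rate:} We have
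\[
I(X^n;Y^n|J,S^n)=I(X^n;Y^n|\lambda,\Sigma)=nI(X;Y)-I(\Sigma;Y^n|\lambda).
\]
We bound the last term by a second-moment argument, as in privacy amplification \cite{bennett}.

If $\xi\ne0$ has weight $w$, then $\lambda^{-1}\star\xi$ is uniform on the $(q-1)^w$ vectors with the same support. By the Singleton bound, at most $q^{w-(n-k)+1}$ of them lie in $\cL_k$. Hence
\[
\Pr\{\xi\in\lambda\star\cL_k\}\le q^{k+1}(q-1)^{-n}.
\]
Fix $y^n$. Let $p$ be the posterior law of $X^n$, with all masses above $2^{-n(H(X|Y)-\epsilon)}$ deleted. The expected deleted mass tends to zero. Put $\hat p(\xi)=\sum_xp(x)\chi(\langle\xi,x\rangle)$, where $\chi$ is a nontrivial additive character of $\F_q$.

Compare the image of $p$ on the cosets with the uniform measure of the same total mass. By Cauchy--Schwarz and Parseval, their squared $\ell_1$ distance is at most $\sum_{0\ne\xi\in\lambda\star\cL_k}|\hat p(\xi)|^2$. The mean of this sum over $\lambda$ is at most
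\[
q^{k+1}(q-1)^{-n}\,q^n\sum_xp(x)^2\le q\,2^{-n\epsilon}.
\]
So the law of $\Sigma$ given $(\lambda,Y^n)$ has vanishing expected variational distance from uniform. By continuity of entropy, $I(\Sigma;Y^n|\lambda)=o(n)$. Lemma \ref{lem:multi} completes the proof. \hfill$\square$

\subsection{Achievability of Theorem \ref{th:fading}}
The region $\Rin$ contains the three points
\[
(\rho\log q,\,0,\,\delta),\qquad(0,\,\delta\log q,\,0),\qquad(\rho\log q,\,(1+\delta)\log q,\,0).
\]
They come from uniform $X$ with no help, from $X=0$ with $V=T$, and from uniform $X$ with $V=S$. In $\C$, Proposition \ref{prop:ag} shows that the third helper rate may be replaced by $(\kappa+\delta)\log q+\Delta_q$.

If $r+\theta\ge1$, mix the three points with weights $1-\theta$, $1-r$ and $r+\theta-1$. Otherwise mix the first two with weights $1-\theta$ and $\theta$. This gives both upper bounds. \hfill$\square$

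\section{Converse Proofs}\label{sec:conv}
\subsection{Converse of Theorem \ref{th:tight}}
Fix a scheme, and put $U_i=(J,E^{i-1})$ and $V_i=(Z^{i-1},S_{i+1}^n)$. The joint law is
\begin{equation}\label{eq:joint}
P(j,s^n)\,P(x^n|j)\prod_{k=1}^nP(e_k|x_k)P(z_k|e_k,s_k).
\end{equation}
Summing over $(e_k,z_k)$ for $k\ge i$ leaves a function of $(u_i,x^n)$ times a function of $(u_i,s^n,z^{i-1})$. Hence $X_i-U_i-(V_i,S_i)$, and the variables at time $i$ have a law of the form required in \eqref{eq:inner}.

\emph{Distortion:} By \eqref{eq:joint}, the posterior of $S^i$ given $(J,X^n,Z^n,S_{i+1}^n)$ is proportional to $P(j,s^n)\prod_{k\le i}P(z_k|e_k,s_k)$. Therefore
\begin{equation}\label{eq:suff}
S_i-(U_i,V_i,X_i,Z_i)-(J,X^n,Z^n,S_{i+1}^n).
\end{equation}
So some function of $(U_i,V_i,X_i,Z_i)$ has distortion no larger than that of $\hat S_i$.

\emph{Helper rate:} Since $U_i$ is a function of $(J,X^n,Z^{i-1})$,
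\[
I(S^n;Z^n|J,X^n)=\sum_i\big[H(Z_i|J,X^n,Z^{i-1})-H(Z_i|X_i,S_i)\big]\le\sum_iI(S_i;Z_i|U_i,X_i).
\]
The chain rule in reverse order and \eqref{eq:suff} give $H(S^n|J,X^n,Z^n)=\sum_iH(S_i|U_i,V_i,X_i,Z_i)$. These two quantities add up to $H(S^n|J,X^n)=H(S^n|J)$. By \eqref{eq:ident},
\[
I(J;S^n)\ge\sum_i\big[I(U_i;S_i)+I(V_i;S_i|U_i,X_i,Z_i)\big].
\]

\emph{Communication rate:} Condition on $(J,S^n)$, and replace $Y_1,\dots,Y_{i-1}$ by $E_1,\dots,E_{i-1}$ one at a time. At step $k$, condition also on the other $i-2$ observations and apply the less-noisy inequality with $A=Y_i$. This standard argument gives $H(Y_i|J,S^n,Y^{i-1})\le H(Y_i|J,S^n,E^{i-1})$. Hence
\[
I(X^n;Y^n|J,S^n)\le\sum_i\big[H(Y_i|U_i,S_i)-H(Y_i|X_i,S_i)\big]=\sum_iI(X_i;Y_i|U_i,S_i).
\]
Absorb a uniform time index into $U$. Every attained triple then lies in the closed set $\Rin$, and Lemma \ref{lem:multi} gives $\C=\Rin$. \hfill$\square$

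\subsection{Converse of Theorem \ref{th:fading}}
By Lemma \ref{lem:multi} and continuity, it suffices to treat a scheme that attains $(R,R_f,D)$. Let $\theta_i=\Pr\{\hat S_i=W_i\,|\,Z_i=\mathsf{e}\}$, so that $\sum_i\theta_i\ge n\theta$. Given $X^n$, the pair $(W^n,F^n)$ is equivalent to $S^n$. Thus $I(J;S^n)=I_1+I_2$, where
\[
I_1=n\log q-H(W^n|J,X^n),\qquad I_2=n\log q-H(F^n|J,X^n,W^n).
\]
Describe the unerased symbols of $W^n$ first, and apply Fano's inequality to the erased ones. This gives
\begin{equation}\label{eq:I1}
I_1\ge n\delta\log q-\delta\sum_i\big(1+(1-\theta_i)\log q\big)\ge n(\delta\theta\log q-1).
\end{equation}

To bound $I_2$, let $\tau_1,\dots,\tau_n$ be uniform on $[0,1]$ and independent of each other and of everything else. Define $\eta_i(u)=H(X_i|J,\mathcal{E},X_{\mathcal{E}})$, where $\mathcal{E}$ contains each $j\ne i$ independently with probability $u$. The average $\eta=\frac1n\sum_i\eta_i$ is nonincreasing. Represent the positions delivered by the link as $\{j:\tau_j<\rho\}$. The chain rule in increasing order of $\tau$ gives
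\begin{equation}\label{eq:area}
R\le\frac1nI(X^n;Y^n|J)=\int_0^\rho\eta(u)\,du.
\end{equation}
Using the same order, with $\mathcal{A}_i=\{j:\tau_j<\tau_i\}$,
\begin{equation}\label{eq:I2}
I_2=\sum_i\int_0^1\big[\log q-H(F_i|J,X^n,W^n,F_{\mathcal{A}_i},\tau,\ \tau_i=t)\big]dt.
\end{equation}

We estimate $F_i$ by running the sender's estimator on a second codeword. Fix $i$ and $\tau_i=t$. Let
\[
\mathcal{O}=\{j\ne i:\tau_j<1-\delta\},\qquad\mathcal{E}=\mathcal{O}\setminus\mathcal{A}_i.
\]
The set $\mathcal{E}$ contains each $j\neq i$ independently with probability $u=[1-\delta-t]^+$. Using fresh randomness, draw $\tilde X^n$ from the conditional law of $X^n$ given $(J,X_{\mathcal{E}})$. Put
\[
\tilde W_j=F_j\tilde X_j+T_j=W_j+F_j(\tilde X_j-X_j).
\]
Every $\tilde W_j$ with $j\in\mathcal{O}$ can be computed from $\tilde X^n$ and the conditioning variables in \eqref{eq:I2}. Indeed, either $F_j$ is known or $\tilde X_j=X_j$.

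Run the estimator on $J$, $\tilde X^n$ and the echo $\tilde W^n$ erased outside $\mathcal{O}$. For each value of $\tau$, the triple $(J,S^n,\tilde X^n)$ has the law of $(J,S^n,X^n)$. Also, $\mathcal{O}$ has the law of the unerased set given $Z_i=\mathsf{e}$. So the estimator returns $\tilde W_i$ with probability $\theta_i$.

If it does and $\tilde X_i\ne X_i$, we obtain $F_i=(\tilde W_i-W_i)/(\tilde X_i-X_i)$. By Fano's inequality, $\Pr\{\tilde X_i\ne X_i\}\log q\ge\eta_i(u)-1$. A second use of Fano's inequality shows that the integrand in \eqref{eq:I2} is at least
\[
\eta_i([1-\delta-t]^+)-(1-\theta_i)\log q-2.
\]
Use this bound for $t\ge1-\kappa$, and the bound zero for smaller $t$. Since $\kappa-\delta\le\rho$ and $\eta$ is nonincreasing, \eqref{eq:area} gives
\[
\int_{1-\kappa}^1\eta([1-\delta-t]^+)\,dt=\int_0^{\kappa-\delta}\eta(u)\,du+\delta\eta(0)\ge\kappa R/\rho=\kappa r\log q.
\]
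Hence $I_2\ge n\kappa(r+\theta-1)\log q-2n$. Together with $I_2\ge0$ and \eqref{eq:I1}, this proves $R_f^*\ge\Phi(\kappa)-3$.

Finally, $\rho$ enters \eqref{eq:inner} only through $R\le\rho H(X|U)$. So $R_f^{in}$, as a function of $(r,\theta)$, does not depend on $\rho$. Taking $\rho=1$ gives $R_f^{in}\ge\Phi(1)-3$. \hfill$\square$

\section{Proof of Theorem \ref{th:uncomp}}\label{sec:uncomp}
A \emph{test} consists of a finite set $\Gamma$ of generators, a finite nonempty set $\mathcal{K}$ of words over the letters $\Gamma\cup\Gamma^{-1}$, and a function $\phi:\{0,1\}^{\mathcal{K}}\to[0,1]\cap\mathbb{Q}$. An \emph{action} $\sigma$ assigns to each generator a permutation of some set $[1:n]$. It extends to words by $\sigma_{\gamma^{-1}}=\sigma_\gamma^{-1}$ and $\sigma_{w\gamma}=\sigma_w\circ\sigma_\gamma$. Put
\[
\mathrm{val}(\sigma)=\frac1n\sum_{i=1}^n\phi\big((\mathbb{I}\{\sigma_k(i)=i\})_{k\in\mathcal{K}}\big),\qquad\mathrm{val}=\sup_{n,\sigma}\mathrm{val}(\sigma).
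\]
This is the sofic value of a subgroup test. We use the following theorem of Bowen, Chapman, Lubotzky and Vidick \cite[Theorems 7.3 and 7.4]{bclv}, \cite[Theorem 2.31]{bcv}; see also \cite[Proposition 2]{xiao}.

\emph{No algorithm, given a test and a rational $\epsilon>0$, computes $\mathrm{val}$ to within $\epsilon$.}

\subsection{The Channel}
Fix a test. For each integer $m\ge2$ we construct a split model, with region $\C_m$. Let $\mathcal{W}$ be the set of all prefixes of the words in $\mathcal{K}$ and of the words $\gamma\gamma^{-1}$, $\gamma\in\Gamma$. Words are not reduced, and $\emptyset$ is the empty word.

\emph{Input:} An input symbol contains bits $u_w^k$ for $k\in\mathcal{K}$ and $w\in\mathcal{W}$, subject to $u^k_{\gamma\gamma^{-1}}=u^k_\emptyset$ for $\gamma\in\Gamma$. It also contains bits $v_w$ and $t_w$, where $w$ is empty or a letter. The bits with subscript $\emptyset$ are the \emph{root bits}.

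From these bits we form pairs $(B_\ell,A_\ell)$, $\ell\in[1:L]$, called \emph{wires}. Each wire has a letter $\gamma$. They are listed in the following order, with arithmetic in $\F_2$:
\begin{enumerate}
\item $(v_\emptyset,v_\gamma)$ and $(t_\emptyset,t_\gamma)$, for each letter $\gamma$;
\item $(u_w^k,u_{w\gamma}^k)$, for each $k$ and $w\gamma\in\mathcal{W}$, by increasing length of $w$;
\item $(u_w^kv_\emptyset+t_\emptyset,\ u_{w\gamma}^kv_\gamma+t_\gamma)$, for each $k$ and $w\gamma\in\mathcal{W}$.
\end{enumerate}
Let $q=2^{m^L+1}$. For each wire, the input symbol also contains two elements $\alpha_\ell,\beta_\ell$ of a fixed subset of $\F_q\setminus\{0,1\}$ of size $2^{m^\ell}$.

\emph{State and outputs:} The state consists of $2L$ independent uniform polynomials $F_\ell,G_\ell$ of degree at most three over $\F_q$. The link output $Y$ consists of the root bits and all $\beta_\ell$. The echo $Z$ and the \emph{target} $W$ are
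\[
Z=\big(G_\ell(A_\ell),F_\ell(\alpha_\ell)\big)_\ell,\qquad W=\big(F_\ell(B_\ell),G_\ell(\beta_\ell)\big)_\ell,
\]
where bits are read as the elements $0,1$ of $\F_q$.

\emph{Distortion:} Extend $\phi$ to a multilinear polynomial on $\mathbb{R}^{\mathcal{K}}$. Put $\psi(x)=\phi\big(((-1)^{u^k_k+u^k_\emptyset})_{k\in\mathcal{K}}\big)$ and $\psi_0=1+\max|\psi|$. Define
\[
d=\psi_0-\psi(X)+m\,\mathbb{I}\{\hat S\ne W\}.
\]
Note that $L$, $\psi$ and the number of bits do not depend on $m$.

\begin{proposition}\label{prop:red}
Let $a\in[0,1]$. If $\mathrm{val}\ge a$, then $(\log|\mathcal{Y}|,4L\log q,\psi_0-a)\in\C_m$ for all $m$. If $(\log|\mathcal{Y}|,4L\log q,\psi_0-a+1/m)\in\C_m$ for all $m$, then $\mathrm{val}\ge a$.
\end{proposition}

From now on, a component of the input, such as $A_\ell$, denotes its vector of $n$ values. We write $(B\circ\pi)_i=B_{\pi(i)}$.

\subsection{Achievability of Proposition \ref{prop:red}}
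Take an action $\sigma$ on $[1:n]$. Choose the root bits and all $\beta_\ell$ uniformly and independently of the state. Set $u_w^k=u_\emptyset^k\circ\sigma_w$, and do the same for $v$ and $t$. Every wire then satisfies $A_\ell=B_\ell\circ\sigma_\gamma$. Define $\alpha_\ell$ by $\alpha_\ell\circ\sigma_\gamma=\beta_\ell$.

Let $J$ consist of the polynomials $G_{\ell,i}+F_{\ell,\sigma_\gamma(i)}$. This has rate $4L\log q$. The value of such a polynomial at $A_{\ell,i}$, or at $\beta_{\ell,i}$, is the sum of one echo component and one target component. Every target component occurs in this way, so all are recovered.

At position $i$, the signs $(-1)^{u^k_k+u^k_\emptyset}$ are independent over $k$ and have means $\mathbb{I}\{\sigma_k(i)=i\}$. By multilinearity,
\begin{equation}\label{eq:score}
\frac1n\sum_i\E[\psi(X_i)]=\mathrm{val}(\sigma).
\end{equation}
The first claim follows because $\C_m$ is closed.

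\subsection{A Rigidity Lemma}
We need two known facts. Marton's inequality \cite{marton} implies that a random $A\in\{0,1\}^n$ can be coupled with a uniform $\xi$ so that $\E d_H(A,\xi)\le\sqrt{n(n-H(A))}$. The Friedgut--Kalai--Naor theorem \cite{fkn} concerns a $\pm1$-valued function of uniform bits whose Fourier weight at degree one is at least $1-\epsilon$. It says that such a function differs from some coordinate, or from its negation, with probability $O(\epsilon)$.

\begin{lemma}\label{lem:rigid}
Let $A,B\in\F_2^n$ be random, with $H(B)\ge(1-\epsilon)n$. Suppose that
\[
\E d_H(B,\tilde B)\le\E d_H(A,\tilde A)+\epsilon n
\]
for every coupling of $(A,B)$ with a copy $(\tilde A,\tilde B)$ of itself. Then $\E d_H(A,B\circ\pi+e)=o(n)$ for some permutation $\pi$ and some fixed $e\in\F_2^n$. Here $o(n)/n\to0$ as $\epsilon\to0$, uniformly in $n$ and in the law of $(A,B)$.
\end{lemma}
\begin{proof}
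Take $\tilde A=A$, with $\tilde B$ and $B$ conditionally independent given $A$. Fano's inequality gives $H(B|A)=o(n)$, so $H(A)\ge n-o(n)$. Couple $A$ with a uniform $\xi$ at expected distance $o(n)$.

Any coupling $(\xi,\tilde\xi)$ of two uniform vectors extends to the pairs, by drawing $(A,B)$ given $\xi$ and, independently, $(\tilde A,\tilde B)$ given $\tilde\xi$. Then
\begin{equation}\label{eq:contr}
\E d_H(B,\tilde B)\le\E d_H(\xi,\tilde\xi)+o(n).
\end{equation}
Let $f_i(\xi)$ be the most likely value of $B_i$ given $\xi$. Taking $\tilde\xi=\xi$ in \eqref{eq:contr} shows that $\E d_H(B,f(\xi))=o(n)$. Hence $H(f(\xi))\ge n-o(n)$.

Let $w_0,w_1,w_2$ be the Fourier weights of $(-1)^{f_i}$ at degree zero, one and at least two, averaged over $i$. They sum to one, and the entropy bound gives $w_0=o(1)$. Now obtain $\tilde\xi$ by flipping each bit of $\xi$ with probability $\frac14$. Then \eqref{eq:contr} gives $w_0+\frac12w_1+\frac14w_2\ge\frac12-o(1)$. Therefore $w_1=1-o(1)$.

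The Friedgut--Kalai--Naor theorem now gives a map $\mu:[1:n]\to[1:n]$ and a vector $e'$ with $\E d_H(B,\xi\circ\mu+e')=o(n)$. Since $H(B)\ge n-o(n)$, the image of $\mu$ has $n-o(n)$ elements. Change $\mu$ at $o(n)$ points to make it a permutation, invert it, and replace $\xi$ by $A$.
\end{proof}

\subsection{Converse of Proposition \ref{prop:red}}
By Lemma \ref{lem:multi}, for each $m$ there is a scheme, of some length $n$, with
\begin{equation}\label{eq:near}
H(Y^n|J)\ge n\log|\mathcal{Y}|-o(n),\qquad I(J;S^n)\le(4Ln+o(n))\log q
\end{equation}
and distortion at most $\psi_0-a+o(1)$. In this subsection $o(n)/n\to0$ as $m\to\infty$. The distortion bound implies
\begin{equation}\label{eq:dist}
\sum_i\Pr\{\hat S_i\ne W_i\}=o(n),\qquad\sum_i\E[\psi(X_i)]\ge na-o(n).
\end{equation}

\emph{Step 1: Replicas.} A \emph{replica} is an input sequence with the same conditional law given $J$ as $X^n$. Replicas may be coupled with each other and with $X^n$ in any way, provided that they are jointly independent of $S^n$ given $J$.

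Say that some polynomial values \emph{nearly determine} others if the entropy of the latter, given the former, $J$ and the input sequences, is $o(n)\log q$. Adding further replicas to the conditioning does not change this entropy. By \eqref{eq:dist} and Fano's inequality, the echo of each replica nearly determines its target.

For $0\le p\le L$, let $\mathcal{F}_p$ and $\mathcal{G}_p$ consist of all values of the polynomials $F_{\ell,i}$ and $G_{\ell,i}$, respectively, with $\ell>p$. We claim that
\begin{equation}\label{eq:claim}
Z^n\text{ and }\mathcal{F}_p\text{ nearly determine }\mathcal{G}_p.
\end{equation}
Let $\Theta$ consist of all bits $u,v,t$ of $X^n$ and of $\alpha_1,\dots,\alpha_p$. Then $H(\Theta)=O(m^p)n$. Draw three replicas independently from the law of $X^n$ given $(J,\Theta)$. Their echoes are contained in $Z^n$ and $\mathcal{F}_p$, so their targets are nearly determined.

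For $\ell>p$, \eqref{eq:near} gives $H(\beta_\ell|J,\Theta)\ge m^\ell(n-o(n))$. By Fano's inequality, the three copies of $\beta_{\ell,i}$ are distinct at all but $o(n)$ positions, in expectation. At those positions, three target values and the echo value $G_{\ell,i}(A_{\ell,i})$ determine $G_{\ell,i}$. This proves \eqref{eq:claim}.

\emph{Step 2: An inequality for Hamming distances.} Let $\mathcal{T}$ be a set of polynomial values, at points selected by the input sequences. Its \emph{dimension} is the sum, over all $2Ln$ polynomials, of the number of selected points capped at four. Put
\[
\Lambda(\mathcal{T})=\E[\dim\mathcal{T}]-H(\mathcal{T}|J,\text{input sequences})/\log q.
\]
Enlarging $\mathcal{T}$ cannot decrease $\Lambda$. If the new values are nearly determined by the old ones, then $\Lambda$ grows by the expected gain in dimension, up to $o(n)$. The empty set has $\Lambda=0$. The set of all values has $\Lambda=I(J;S^n)/\log q\le4Ln+o(n)$.

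Fix $p$ and a replica $\tilde X^n$. Build up the set of all values in the following four rounds, adding in each round the first entry and then the second.
\begin{center}
\begin{tabular}{lll}
\hline
First add & Then add & Dimension gained by the second addition\\
\hline
$Z^n$ & $F_{\ell,i}(B_{\ell,i})$ for $\ell>p$ & $(L-p)n$\\
$\mathcal{F}_p$ & $\mathcal{G}_p$ & $3(L-p)n$\\
$\tilde Z^n$ & $F_{\ell,i}(B_{\ell,i}),F_{\ell,i}(\tilde B_{\ell,i})$ for $\ell\le p$ & $\sum_{\ell\le p}\big(n+d_H(B_\ell,\tilde B_\ell)\big)$\\
$\mathcal{F}_0$ & $\mathcal{G}_0$ & $\sum_{\ell\le p}\big(3n-d_H(A_\ell,\tilde A_\ell)\big)$\\
\hline
\end{tabular}
\end{center}
The count in the third row holds because each such $F_{\ell,i}$ was previously known at no more than two points, both outside $\{0,1\}$. Each second addition is nearly determined, either as part of a target or by \eqref{eq:claim}. Summing the last column gives
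\begin{equation}\label{eq:expand}
\sum_{\ell\le p}\E d_H(B_\ell,\tilde B_\ell)\le\sum_{\ell\le p}\E d_H(A_\ell,\tilde A_\ell)+o(n),
\end{equation}
uniformly over all couplings.

\emph{Step 3: Each wire is a permutation.} Write $A\approx B$ if $\E d_H(A,B)=o(n)$. By Fano's inequality, such vectors have the same conditional entropies up to $o(n)$. We show by induction on $\ell$ that
\begin{equation}\label{eq:wire}
A_\ell\approx B_\ell\circ\pi_\ell+e_\ell,
\end{equation}
where the permutation $\pi_\ell$ and the vector $e_\ell$ depend only on $J$.

Assume this for all earlier wires. Their terms on the two sides of \eqref{eq:expand} then agree up to $o(n)$. So the inequality with $p=\ell$ holds for wire $\ell$ alone.

Next, $H(B_\ell|J)\ge n-o(n)$. For a root vector this follows from \eqref{eq:near}. For wires of the second kind, the earlier wires show that $u_w^k$ is close to a permuted and shifted copy of $u_\emptyset^k$. For the third kind, condition also on $(u_\emptyset^k,v_\emptyset)$ and use the entropy of $t_\emptyset$.

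The coupling may be chosen separately for each value of $J$. Hence the least $\epsilon\geq0$ for which the hypotheses of Lemma \ref{lem:rigid} hold given $J$ has expectation $o(1)$. Markov's inequality and that lemma give \eqref{eq:wire}.

\emph{Step 4: The permutations form an action.} By \eqref{eq:near} and Marton's inequality, the root vectors can be coupled, at expected distance $o(n)$, with vectors $\bar u^k_\emptyset,\bar v,\bar t$ that are exactly uniform and independent given $J$. Define $\bar u_w^k$ from $\bar u^k_\emptyset$ by imposing \eqref{eq:wire} with equality on the wires of the second kind. Then $\bar u_w^k\approx u_w^k$. Given $J$, the vectors $\bar u_w^k,\bar v,\bar t$ are uniform and independent.

Consider a wire of the third kind. Combining \eqref{eq:wire} for it and for the wires that end in $u^k_{w\gamma}$, $v_\gamma$ and $t_\gamma$ gives
\[
(\bar u_w^k\circ\pi_u+e_u)\star(\bar v\circ\pi_v+e_v)+\bar t\circ\pi_t+e_t\ \approx\ (\bar u_w^k\star\bar v+\bar t)\circ\pi+e.
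\]
At each position, both sides are multilinear polynomials of degree at most two in independent uniform bits. Two distinct such polynomials differ with probability at least $\frac14$. So they coincide at all but $o(n)$ positions, in expectation. Comparing coefficients at such a position $i$ gives $\pi_u(i)=\pi_v(i)$ and $e_{u,i}=0$.

Let $\sigma_\gamma$ be the permutation $\pi_v$ of the wire $(v_\emptyset,v_\gamma)$. We have shown that $u_{w\gamma}^k\approx u_w^k\circ\sigma_\gamma$ for all $k$ and all $w\gamma\in\mathcal{W}$. The constraint $u^k_{\gamma\gamma^{-1}}=u^k_\emptyset$ shows that $\sigma_\gamma\circ\sigma_{\gamma^{-1}}$ moves $o(n)$ points in expectation. We may therefore replace $\sigma_{\gamma^{-1}}$ by $\sigma_\gamma^{-1}$.

This gives an action $\sigma$, depending on $J$, with $u_w^k\approx\bar u^k_\emptyset\circ\sigma_w$. By \eqref{eq:dist} and the computation in \eqref{eq:score},
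\[
a\le\E[\mathrm{val}(\sigma)]+o(1)\le\mathrm{val}+o(1).
\]
Letting $m\to\infty$ proves Proposition \ref{prop:red}. \hfill$\square$

\subsection{Completing the Proof}
Apply Lemma \ref{lem:pass} to the $m$th model, with $b=m\lceil d_{\max}\rceil(4L\log q+1)$. Then apply Lemma \ref{lem:pad}, whose constant $c$ is here an integer. The result is a PF model with a uniform state, a deterministic channel and a rational distortion. It is computable from the test and $m$.

Let $a\in[0,1]$ be rational. By Proposition \ref{prop:red}, $\mathrm{val}<a$ if and only if, for some $m$, the rational triple
\[
(\log|\mathcal{Y}|+c,\ 4L\log q,\ \psi_0-a)
\]
is outside the region of this PF model.

Suppose that an algorithm halted exactly on such non-members. Running it in parallel over all $m$ and $a$ would list upper bounds that, together with the trivial bound one, converge to $\mathrm{val}$. Enumerating actions lists lower bounds that converge to $\mathrm{val}$. We could then compute $\mathrm{val}$ to any accuracy, contradicting \cite{bclv,bcv}.

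For the second statement, the $N$-fold product of a model, with summed distortion, has region $N\C$. An approximation to within one for all models would therefore give an approximation to within $1/N$. Since $\C$ is closed, this would recognize all non-members. \hfill$\square$

\section{Conclusion}
When the receiver can recover the input, a message-oblivious helper can do no better than Wyner--Ziv coding. A noisy link leaves redundancy in the codebook, and on the fading channel this redundancy reduces the helper rate by an unbounded factor. In general, choosing the best codebook for the helper is an undecidable problem.

Several questions remain open. We have not removed the additive constant in Theorem \ref{th:fading}. We do not know the message-oblivious region for small noisy channels, such as the Z-channel example of \cite{chen}. We also do not know whether the region is computable for fixed alphabet sizes.

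\end{document}
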